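# Shared Noise and Global Bearing-Only Formation Control without Bearing Rigidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bearing-only control of a stationary formation normally assumes infinitesimal bearing rigidity, since otherwise the bearings do not determine the shape. This paper shows that connectivity suffices. We take the projection law of Zhao and Zelazo, for single integrators with a common reference frame, and add Stratonovich white noise to each desired bearing. The noise is shared by the two ends of the edge, and its variance is inversely proportional to the desired edge length. For every connected undirected graph, every dimension $d\ge2$, and all collision-free initial and target formations, the agents almost surely never collide. At a constant noise level, their distribution converges to a von Mises–Fisher law that is centered on the target shape and does not depend on the graph. If the variance decays as $t^{-\alpha}$, with $0<\alpha<1$ for $d\ge3$ and $0<\alpha<1/2$ for $d=2$, the formation converges almost surely to the target shape. For $d\ge3$ and a smooth, nonincreasing, square-integrable variance, global convergence holds if and only if the target is infinitesimally bearing rigid or the variance is not integrable.

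## I. Introduction

In bearing-only formation control, a group of agents must reach a prescribed shape while each agent measures only the directions to its neighbors. The basic result is due to Zhao and Zelazo [1], following planar work in [2]. They studied the law

$$\dot p_i=-\sum_{j\in\mathcal N_i}P_{g_{ij}}g_{ij}^*, \tag{1}$$

where $g_{ij}$ is a measured bearing, $g_{ij}^*$ is its desired value, and $P_g=I_d-gg^\top$. They proved exponential convergence under three conditions: the target is infinitesimally bearing rigid, the initial formation is not its point reflection, and neighbors do not collide.

Rigidity, or its leader-follower counterpart, has remained the standard assumption for stationary targets [3]–[5]. It appears unavoidable, because a non-rigid target has the same bearings as a continuum of other shapes. Two ways around it are known. Agents can estimate distances from known motions [6], which requires an estimator. Alternatively, Tang, Cunha, Hamel, and Silvestre [7], [8] showed that a connected graph suffices when the desired bearings are persistently exciting. Theirs is the closest result to ours. It requires a target whose bearings keep moving, uses its velocity as a feedforward term, and assumes that no collision occurs.

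This paper removes all three conditions of [1], for a stationary target and without any estimator. The only change to (1) is that noise of variance $2T(t)/\ell_{ij}$ is added to $g_{ij}^*$, where $\ell_{ij}$ is the desired edge length up to a common factor. The desired bearings then fix the directions of the edges, and the noise variances fix their relative lengths.

Our first contribution is geometric. Each term of (1) rotates two neighbors about their midpoint. On any connected graph, these rotations and their brackets span all changes of shape. Brackets of length two suffice for $d\ge3$, and brackets of length three suffice for $d=2$.

The second contribution is the analysis of the noisy law. We show that (1) causes collisions from an open set of initial formations, even for triangular targets, whereas the noisy law almost surely causes none. We find the exact steady state and prove global almost sure convergence, with a rate, under power-law cooling. For $d\ge3$, we also determine which smooth nonincreasing square-integrable schedules give convergence, and we bound the time-averaged error with constants polynomial in the number of agents and the inverse of the shortest desired edge length.

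Finally, we extend the convergence theorem to agents in $\mathbb R^3$ without a global frame. As in [1], they measure relative orientations, and their initial orientations are restricted.

These results have a cost. Neighbors must use the same noise signal, the rate of convergence is polynomial, and the target is not an equilibrium while the noise is on. Collision avoidance refers to point agents, with no prescribed minimum separation.

Several tools are borrowed. Without its drift, our process is a graph version of the Kac model for the Landau equation [9], [10], with positions in place of velocities. Writing such operators as sums of squares of pair rotations is standard in that subject; see [11]. The $L^2$ and free-energy methods for annealing come from [12], [13]. Hypoelliptic annealing with logarithmic cooling was studied in [14]. Power-law cooling is possible here because of a weighted inequality (Lemma 2), which we prove by a commutator argument of the kind described in [15].

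Section II develops the geometry. Sections III and IV treat control with and without a global frame. Section V gives examples, and Section VI concludes.

*Notations.* The undirected graph $\mathcal G$ has $n\ge2$ vertices, neighbor sets $\mathcal N_i$, and an arbitrary orientation with incidence matrix $H$. If edge $k$ runs from $i$ to $j$, the $k$th row $h_k^\top$ of $H$ has $-1$ in position $i$ and $1$ in position $j$, and we put $e_k(x)=x_j-x_i$ for $x\in\mathbb R^{dn}$. For a configuration $p$, write $e_k=e_{ij}=e_k(p)$ and $g_k=g_{ij}=e_k/\|e_k\|$. A configuration is *collision-free* if its points are distinct.

The framework $\mathcal G(p)$ is *infinitesimally bearing rigid* if the null space of $R(p)=\mathrm{diag}(P_{g_k}/\|e_k\|)(H\otimes I_d)$ is $\mathrm{span}\{\mathbf 1\otimes I_d,p\}$. Let

$$\mathcal S=\Big\{p\in\mathbb R^{dn}:\ \sum_ip_i=0,\ \|p\|=1\Big\}.$$

This sphere has dimension $dn-d-1$, tangent spaces $\mathcal T_p$, and uniform probability measure $\sigma$. The target shape is a collision-free $p^*\in\mathcal S$, with edge vectors $e_k^*=\ell_kg_k^*$ and $\ell=\min_k\ell_k$. On $\mathcal S$, every edge has length at most $\sqrt2$.

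## II. The Rigidity Index in Arbitrary Dimensions

In this section we measure how far a connected framework can be from infinitesimal bearing rigidity.

Let $\epsilon_1,\dots,\epsilon_d$ be the standard basis of $\mathbb R^d$, and let $A$ range over the matrices $\epsilon_a\epsilon_b^\top-\epsilon_b\epsilon_a^\top$ with $a<b$. Direct summation gives

$$\sum_A(Ax)(Ax)^\top=\|x\|^2I_d-xx^\top,\qquad \sum_AA^2=-(d-1)I_d. \tag{2}$$

Define $Y_{k,A}=h_kh_k^\top\otimes A$. The vector field $Y_{k,A}p=h_k\otimes Ae_k$ rotates edge $k$ about its midpoint. Let $\mathcal Y_1$ be the family of all $Y_{k,A}$, and let $\mathcal Y_{j+1}$ be the family of commutators $[Y,Z]$ with $Y\in\mathcal Y_1$ and $Z\in\mathcal Y_j$. All these matrices are skew-symmetric and generate rotations of $\mathcal S$.

**Definition 1 (Rigidity Index).** Let $\Lambda_r$ be the smallest eigenvalue on $\mathcal T_{p^*}$ of

$$B_r=\sum_{j=1}^r\sum_{Z\in\mathcal Y_j}(Zp^*)(Zp^*)^\top .$$

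The *rigidity index* of $\mathcal G(p^*)$ is the least $r$ with $\Lambda_r>0$.

This is the degree of nonholonomy of the pair rotations at $p^*$. By (2), $B_1=R^\top(p^*)\,\mathrm{diag}(\ell_k^4I_d)\,R(p^*)$. Hence the index is one exactly when $\mathcal G(p^*)$ is infinitesimally bearing rigid.

**Theorem 1 (Index of a Connected Framework).** *Let $\mathcal G$ be connected.*

*(a) If $d\ge3$, then $\Lambda_2\ge\ell^4/(49n^5)$.*

*(b) If $d=2$, then $\Lambda_3>0$. If, in addition, no two edges of $\mathcal G(p^*)$ with a common vertex are perpendicular, then $\Lambda_2>0$.*

*Proof.* Let $x\in\mathcal T_{p^*}$ and $\varepsilon^2=x^\top B_2x$. Write $e_k(x)=c_ke_k^*+u_k$ with $u_k\perp e_k^*$. Since $x^\top B_1x=\sum_k\ell_k^2\|u_k\|^2$, we have $\|u_k\|\le\varepsilon/\ell_k$.

If distinct edges $k$ and $l$ share a vertex, then $h_k^\top h_l=\pm1$ and

$$\pm x^\top[Y_{k,A},Y_{l,A'}]p^*=(c_l-c_k)(Ae_k^*)^\top A'e_l^*-(Au_k)^\top A'e_l^*+(Ae_k^*)^\top A'u_l. \tag{3}$$

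By (2), $\sum_{A,A'}((Ay)^\top A'z)^2=(d-2)\|y\|^2\|z\|^2+(y^\top z)^2$ for all $y,z\in\mathbb R^d$. Taking the Euclidean norm of (3) over the pairs $(A,A')$ therefore gives

$$|c_k-c_l|\sqrt{(d-2)\ell_k^2\ell_l^2+(e_k^{*\top}e_l^*)^2}\le\varepsilon+\sqrt{d-1}\,\big(\|u_k\|\ell_l+\|u_l\|\ell_k\big). \tag{4}$$

(a) For $d\ge3$, (4) yields $|c_k-c_l|\le4\varepsilon/\ell^2$. Any two edges are joined by a chain of at most $n$ such steps. Hence $y=x-c_1p^*$ satisfies

$$\|e_k(y)\|\le4\sqrt2\,n\varepsilon/\ell^2+\varepsilon/\ell\le7n\varepsilon/\ell^2$$

for all $k$. Since $\sum_iy_i=0$, each $\|y_i\|$ is at most $7n^2\varepsilon/\ell^2$. Since $x\perp p^*$, we obtain $\|x\|\le\|y\|\le7n^{5/2}\varepsilon/\ell^2$.

(b) Let $d=2$ and $\varepsilon=0$. Then all $u_k$ vanish, and (4) gives $c_k=c_l$ for adjacent edges that are not perpendicular. There is now a single matrix $A$, with $A^2=-I_2$, and

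$$[Y_{k,A},[Y_{k,A},Y_{l,A}]]=2\big(h_kh_k^\top-(h_k^\top h_l)(h_kh_l^\top+h_lh_k^\top)\big)\otimes A .$$

If also $x^\top B_3x=0$, this gives $(c_k-c_l)\,e_k^{*\top}Ae_l^*=0$. Thus $c_k=c_l$ for perpendicular adjacent edges as well. In either case of (b), all $c_k$ are equal. Then $x-c_1p^*$ is a translation, which forces $x=0$. ∎

**Corollary 1.** *If $\mathcal G$ is connected, the Lie algebra $\mathfrak g$ generated by $\mathcal Y_1$ satisfies $\mathfrak gp=\mathcal T_p$ at every $p\in\mathcal S$.*

*Proof.* The connected matrix group with Lie algebra $\mathfrak g$ acts on $\mathcal S$ by isometries. By Theorem 1, the orbit of $p^*$ contains a ball about $p^*$. It therefore contains a ball of the same radius about each of its points. The orbit is thus open and closed, and it equals $\mathcal S$. Finally, $\mathfrak g\,\Gamma p^*=\Gamma\mathfrak gp^*=\mathcal T_{\Gamma p^*}$ for each group element $\Gamma$. ∎

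## III. Formation Control with a Global Reference Frame

Consider $n$ single integrators in $\mathbb R^d$, $d\ge2$, that share a reference frame. Agent $i$ measures $\{g_{ij}\}_{j\in\mathcal N_i}$.

**Problem 1.** Design a law that uses only the current bearings and signals chosen in advance, such that the following holds almost surely from every collision-free $p(0)$: no two agents ever meet, and $p(t)$ converges to a translated and positively scaled copy of $p^*$.

If $\mathcal G$ is disconnected, a translation of one component changes no measurement, and the problem has no solution. We therefore assume the following in the rest of the paper.

**Assumption 1.** The graph $\mathcal G$ is connected.

### A. A Bearing-Only Control Law with Shared Noise

Assign independent standard Brownian motions $W_k=W_{ij}=-W_{ji}$ in $\mathbb R^d$ to the edges. A *schedule* is a smooth nonincreasing function $T:[0,\infty)\to(0,\infty)$. The proposed law is the Stratonovich equation

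$$dp_i=-\sum_{j\in\mathcal N_i}P_{g_{ij}}\Big(g_{ij}^*\,dt+\sqrt{2T(t)/\ell_{ij}}\circ dW_{ij}\Big). \tag{5}$$

It has a unique strong solution up to the first collision.

**Remark 1.** The signals $W_k$ do not depend on the state. Agents with synchronized clocks can store them in advance, so no messages are needed. If each $W_k$ is replaced by its piecewise linear interpolation, (5) becomes the ordinary bearing-only law (1) with time-varying vectors in place of $g_{ij}^*$. By the Wong–Zakai theorem [16, Ch. VI], localized using Theorem 2 below, its solution converges to that of (5) as the mesh tends to zero. The convergence is in probability and uniform on bounded intervals. Our theorems concern (5) itself.

As in [1], every vector $h_k\otimes P_{g_k}y$ is orthogonal to $p$ and to the translations. By the Stratonovich chain rule, the centroid $\bar p$ and the scale $s=\|p-\mathbf 1\otimes\bar p\|$ are invariant. The process $(p(st)-\mathbf 1\otimes\bar p)/s$ solves (5) with schedule $T(st)/s$. This substitution preserves all our hypotheses on schedules, so the agents need not know $s$.

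We therefore take $p(0)\in\mathcal S$. In the original coordinates, convergence to $p^*$ means convergence to $\mathbf 1\otimes\bar p+sp^*$.

For $Z\in\mathfrak g$, let $\partial_Z$ denote differentiation along the field $Zp$. On $\mathcal S$, define

$$U=\tfrac12\|p-p^*\|^2=1-p^{*\top}p,\qquad a_Z=\partial_ZU=(Zp^*)^\top p .$$

Rotations preserve $\sigma$, so $\int\partial_Zf\,d\sigma=0$ for smooth $f$. Sums over $Y$ always run over $\mathcal Y_1$.

**Lemma 1.** *The generator of (5) is*

$$\mathcal L=\sum_Yw_Y\big(T\partial_Y^2-a_Y\partial_Y\big),\qquad w_{Y_{k,A}}=\frac1{\ell_k\|e_k\|^2}. \tag{6}$$

*Moreover, $\partial_Yw_Y=0$ and $w_Y>1/3$.*

*Proof.* The noise of edge $k$ contributes $(T/\ell_k)\sum_bX_b^2$, where $X_b$ differentiates along $h_k\otimes P_{g_k}\epsilon_b$. The second-order coefficient of $\sum_bX_b^2$ is $h_kh_k^\top\otimes P_{g_k}$. Since $X_bg_k=2P_{g_k}\epsilon_b/\|e_k\|$, its first-order coefficient is $-2(d-1)h_k\otimes g_k/\|e_k\|$.

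By (2), the corresponding coefficients of $\sum_A\partial_{Y_{k,A}}^2$ are

$$\sum_A(Y_{k,A}p)(Y_{k,A}p)^\top=\|e_k\|^2h_kh_k^\top\otimes P_{g_k},\qquad\sum_AY_{k,A}^2p=-2(d-1)h_k\otimes e_k .$$

Hence $\sum_A\partial_{Y_{k,A}}^2=\|e_k\|^2\sum_bX_b^2$.

For the drift, $a_{Y_{k,A}}=-(Ae_k)^\top e_k^*$, so (2) gives

$$-\sum_Aa_{Y_{k,A}}Y_{k,A}p=\ell_k\|e_k\|^2\,h_k\otimes P_{g_k}g_k^*.$$

Finally, $Y_{k,A}$ preserves $\|e_k\|$, and $\ell_k\|e_k\|^2\le2\sqrt2<3$. ∎

The weights $w_Y$ are singular at collisions. For $\eta>0$, choose a smooth function $w_Y^\eta$ of $\|e_k\|^2$ such that $1/3\le w_Y^\eta\le w_Y$, with $w_Y^\eta=w_Y$ when $\|e_k\|\ge\eta$. The *regularized process* is the diffusion with generator (6) and weights $w_Y^\eta$. It has the same law as (5) until some edge has length at most $\eta$.

The regularized process solves a smooth stochastic equation on a compact manifold, with noise fields $\sqrt{2Tw_Y^\eta}\,Yp$. It is therefore given by a flow of diffeomorphisms [17]. A smooth positive initial density with respect to $\sigma$ evolves into a smooth positive density $\nu$, which satisfies

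$$\partial_t\nu=\sum_Yw_Y^\eta\,\partial_Y(T\partial_Y\nu+a_Y\nu)=T\sum_Y\partial_Y\big(w_Y^\eta e^{-U/T}\partial_Y\rho\big),\qquad\rho=\nu e^{U/T}. \tag{7}$$

### B. Collision Avoidance

Zhao and Zelazo gave an example in which (1) causes a collision. We first show that such initial formations are not negligible.

**Proposition 1.** *Let $\mathcal G$ be a triangle, and let $p^*$ be neither collinear nor equilateral. Under (1), a nonempty open set of initial formations in $\mathbb R^{3d}$ leads to a collision in finite time.*

*Proof.* Label the agents so that $\ell_{13}\ne\ell_{23}$. Then $v=g_{13}^*-g_{23}^*$ has a nonzero component orthogonal to $g_{12}^*$, so $v$ and $v+2g_{12}^*$ are linearly independent. Choose an orthonormal basis $b,u$ of their span with $(b^\top v)\,b^\top(v+2g_{12}^*)<0$. Put $y_0=P_uv=(b^\top v)b$ and $z=2g_{12}^*+y_0$. Then $z^\top y_0<0$.

With $y=P_{g_{13}}g_{13}^*-P_{g_{23}}g_{23}^*$, law (1) gives

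$$\tfrac{d}{dt}\|e_{12}\|=g_{12}^\top y,\qquad\|e_{12}\|\,\dot g_{12}=P_{g_{12}}(z+y-y_0).$$

Choose a small closed spherical cap about $z/\|z\|$, and then $c>0$, such that the following holds whenever $\|y-y_0\|\le c$: we have $g^\top y\le-c$ on the cap and $z^\top P_g(z+y-y_0)>0$ on its boundary.

Start with $g_{12}$ in the interior of the cap, $0<\|e_{12}\|<\eta$, and $\|e_{13}-u\|<\eta$. Speeds are at most $2$, so $e_{13}$ and $e_{23}$ equal $u+O(\eta)$ up to time $\eta/c$. For small $\eta$, this ensures $\|y-y_0\|\le c$. Thus $g_{12}$ stays in the cap, and $\|e_{12}\|$ reaches zero by time $\eta/c$. ∎

Any positive amount of noise removes these collisions.

**Theorem 2 (Collision Avoidance).** *For every schedule and every collision-free $p(0)$, the solution of (5) almost surely exists and is collision-free for all $t\ge0$. For $t>0$, the law of $p(t)$ is absolutely continuous with respect to $\sigma$. It is equivalent to $\sigma$ if $p(0)$ has law $\sigma$.*

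*Proof.* The drift in (5) amounts to shifting $W_k$ by the deterministic path $\int_0^t\sqrt{\ell_k/2T}\,g_k^*$. By the Cameron–Martin theorem, removing it gives an equivalent law on each bounded time interval. A deterministic time change then makes $T\equiv1$. It suffices to treat this driftless process.

Its regularization has generator $\sum_Y\partial_Yw_Y^\eta\partial_Y$, which is symmetric in $L^2(\sigma)$. By Corollary 1, the noise fields and their brackets span every tangent space. Hörmander's theorem [18] shows that the regularized transition laws are absolutely continuous.

Start the regularized process from $\sigma$, and fix a time $\tau$ and a smooth function $\phi$. Itô's formula, applied to the process and to its time reversal, gives the Lyons–Zheng decomposition [19]

$$\phi(p(t))-\phi(p(0))=\tfrac12M_t-\tfrac12(\hat M_\tau-\hat M_{\tau-t}),\qquad 0\le t\le\tau.$$

Here $M$ and $\hat M$ are martingales with

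$$\mathbb EM_\tau^2=\mathbb E\hat M_\tau^2=2\tau\sum_Y\int w_Y^\eta(\partial_Y\phi)^2d\sigma .$$

Since $w_Y^\eta\|Yp\|^2\le2/\ell$, Doob's inequality gives

$$\mathbb E\sup_{t\le\tau}\phi(p(t))^2\le C\int(\phi^2+\|\nabla\phi\|^2)\,d\sigma,$$

with $C$ independent of $\eta$ and $\phi$.

For $i\ne j$, the set $\{p_i=p_j\}\cap\mathcal S$ is empty or is a subsphere of codimension $d\ge2$. Let $\phi$ be a smoothed logarithmic cutoff, equal to one for $\|p_i-p_j\|\le\eta$ and to zero for $\|p_i-p_j\|\ge\sqrt\eta$. The last integral is then $O(1/|\log\eta|)$.

Let $\zeta_\eta$ be the first time that any two agents are within distance $\eta$, and let $\zeta=\lim_{\eta\to0}\zeta_\eta$. We have shown that $\mathbb P(\zeta_\eta\le\tau)\to0$, and this probability is unaffected by the regularization. Hence $\zeta=\infty$ almost surely from every initial point outside a $\sigma$-null set $E$. Letting $\eta\to0$ also shows that $\sigma$ is invariant for the driftless process, which proves the last assertion.

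Now take any collision-free $p(0)$, any $t>0$, and any $\sigma$-null set $E'$. Absolute continuity for the regularized process gives

$$\mathbb P(t<\zeta,\ p(t)\in E')=\lim_{\eta\to0}\mathbb P(t<\zeta_\eta,\ p(t)\in E')=0 .$$

With $E'=E$, the Markov property gives $\mathbb P(t<\zeta<\infty)=0$ for every $t>0$. Since $\zeta>0$, we conclude that $\zeta=\infty$ almost surely. The last display now proves absolute continuity. ∎

We will use two consequences.

- **(R1)** On bounded time intervals, the law of the regularized process converges in total variation to that of (5). Bounds on expectations that are uniform in $\eta$ therefore hold for (5).
- **(R2)** To prove an almost sure statement about $t\to\infty$ for every collision-free $p(0)$, it suffices to start from $\sigma$ at time one. Our hypotheses on $T$ are invariant under time shifts, so we may simply assume $p(0)\sim\sigma$.

### C. The Exact Steady State

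For $T>0$ and smooth $f$, write

$$d\mu=e^{-U/T}d\sigma,\qquad D(f)^2=\sum_Y\int(\partial_Yf)^2d\mu .$$

**Theorem 3 (Steady State).** *Let $T$ be constant. The von Mises–Fisher distribution*

$$d\pi_T\propto\exp\big(p^{*\top}p/T\big)\,d\sigma$$

*is invariant under (5). From every collision-free $p(0)\in\mathcal S$, the law of $p(t)$ converges to $\pi_T$ in total variation.*

*Proof.* A constant $\rho$ solves (7), so invariance follows from (R1).

By Corollary 1, Hörmander's subelliptic estimate [18] bounds a Sobolev norm of $f$ of positive order by a constant times $\|f\|_{L^2(\mu)}+D(f)$. Also, $D(f)=0$ only for constant $f$. Rellich's compactness theorem then gives a Poincaré inequality $\int(f-\bar f)^2d\mu\le C_TD(f)^2$, where $\bar f$ is the $\pi_T$-mean. By (7),

$$\frac d{dt}\int(\rho-\bar\rho)^2d\mu\le-\frac{2T}3D(\rho)^2\le-\frac{2T}{3C_T}\int(\rho-\bar\rho)^2d\mu ,$$

uniformly in $\eta$. With (R1), this proves convergence from smooth positive initial densities. These are $L^1$-dense among all densities, and Markov evolution contracts total variation. Since $p(1)$ has a density, the result follows. ∎

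The steady state does not involve the graph. By Laplace's method, its mean square error is

$$\int\|p-p^*\|^2d\pi_T=(dn-d-1)T+O(T^2),$$

for a path as well as for a complete graph.

### D. Formation Convergence Analysis

We now let $T(t)$ tend to zero. The main estimate bounds the formation error by derivatives along the pair rotations alone. Let $\xi=\sqrt{U(2-U)}$, which is the length of the component of $p$ orthogonal to $p^*$.

**Lemma 2 (Weighted Inequality).** *Suppose that $\Lambda_r>0$, where $r\in\{1,2,3\}$. There is a constant $K\le(dn/\ell)^{c_0}(1+1/\Lambda_r)$, with $c_0$ absolute, such that for all $T>0$ and all smooth $f$,*

$$\int\xi^2f^2d\mu\le K\Big(T\int f^2d\mu+T^2D(f)^2\Big)\qquad\text{if }r=1, \tag{8}$$

$$\int Uf^2d\mu\le K\Big(T\int f^2d\mu+T^{3-r}D(f)^2\Big)\qquad\text{if }r\in\{2,3\}. \tag{9}$$

*Proof.* See the Appendix. ∎

The next lemma shows that a small error grows slowly. For $q\in\mathcal S$, put $U_q(t)=\frac12\|p(t)-q\|^2$. We abbreviate $U_{p^*}(t)$ to $U(t)$.

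**Lemma 3.** *There are $u_0,C_0>0$ with the following property. Let $q\in\mathcal S$ have the same bearings as $p^*$, with $\frac12\|q-p^*\|^2\le u_0$. Let $0<u\le u_0/2$ and $0\le t_1<t_2\le\infty$ satisfy $C_0\int_{t_1}^{t_2}T\,dt\le u/2$. Then, for every collision-free $p(t_1)$,*

$$\mathbb P\big(U_q(t)\le u\text{ and }U_q(t')\ge2u\text{ for some }t_1\le t\le t'<t_2\big)\le e^{-u/(4T(t_1))}.$$

*Proof.* Choose $u_0$ so that $\ell_k/2\le\|e_k\|\le2\ell_k$ on $\{U\le4u_0\}$. This set contains $\{U_q\le u_0\}$. For $Y=Y_{k,A}$, we have $\partial_YU_q=\kappa_Ya_Y$, where $\kappa_Y=\|e_k(q)\|/\ell_k\in(0,2]$.

Let $b=1/(2T(t_1))$. For $t\ge t_1$ we have $bT\kappa_Y\le1$. Hence, on $\{U_q\le u_0\}$,

$$\mathcal Le^{bU_q}=be^{bU_q}\sum_Yw_Y\kappa_Y\big(T\partial_Ya_Y+(bT\kappa_Y-1)a_Y^2\big)\le C_0bTe^{bU_q},$$

where $C_0$ depends only on $\mathcal G(p^*)$.

Let $\tau$ be the first time in $[t_1,t_2)$ with $U_q\le u$. From $\tau$ until $U_q$ reaches $2u$, the process $\exp(bU_q-C_0b\int_\tau^tT)$ is a supermartingale. It starts at a value at most $e^{bu}$. If $U_q$ reaches $2u$ before $t_2$, it attains at least $e^{3bu/2}$. This has probability at most $e^{-bu/2}$. ∎

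We can now prove the main result.

**Theorem 4 (Global Almost Sure Convergence).** *Let $r\in\{2,3\}$ satisfy $\Lambda_r>0$, and let*

$$T(t)=c\,(t+t_0)^{-\alpha},\qquad c,t_0>0,\quad0<\alpha<\frac1{r-1}.$$

*From every collision-free $p(0)\in\mathcal S$, the solution of (5) almost surely has no collision and satisfies*

$$\|p(t)-p^*\|=O\big(\sqrt{t^{-\alpha}\log t}\big).$$

*On every connected graph one may take any $\alpha\in(0,1)$ if $d\ge3$, and any $\alpha\in(0,1/2)$ if $d=2$. Hence Problem 1 is solvable if and only if $\mathcal G$ is connected.*

*Proof.* By (R2), assume $p(0)\sim\sigma$. Put $\beta=1/T$. For the regularized process, define

$$\Psi(t)=\int\nu^2e^{U/T}d\sigma=\int\rho^2d\mu .$$

By (7) and (9),

$$\dot\Psi\le-\tfrac23TD(\rho)^2+\dot\beta\int U\rho^2d\mu\le K\dot\beta T\,\Psi-T\big(\tfrac23-K\dot\beta T^{2-r}\big)D(\rho)^2 .$$

Here $\dot\beta T=\alpha/(t+t_0)$. Also, $\dot\beta T^{2-r}\to0$, because $\alpha(r-1)<1$. Thus $\dot\Psi\le K\Psi/(t+t_0)$ after a time that does not depend on $\eta$. Before that time, $\dot\Psi\le2\dot\beta\Psi$. It follows that $\Psi(t)\le C^2t^K$ for $t\ge1$, uniformly in $\eta$.

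The Cauchy–Schwarz inequality and (R1) now give, for (5),

$$\mathbb E\,e^{U(t)/(2T(t))}\le Ct^{K/2}.$$

For integers $j\ge2$, let $u_j=(K+8)T(j)\log j$. Markov's inequality gives $\mathbb P(U(j)>u_j)\le Cj^{-4}$.

For large $j$, Lemma 3 applies on $[j,j+1)$ with $q=p^*$ and $u=u_j$. It shows that $U$ rises from at most $u_j$ to $2u_j$ in this interval with probability at most $j^{-2}$. By the Borel–Cantelli lemma, almost surely $U<2u_j$ on $[j,j+1)$ for all large $j$. This is the stated rate. The remaining assertions follow from Theorems 1 and 2. ∎

We next determine the exact role of rigidity. This requires a free-energy estimate.

**Lemma 4.** *Suppose that $p(0)$ has a density at most $M$ with respect to $\sigma$, and put $\Phi_0=2+T(0)\log M$. For every schedule and every $\tau>0$,*

$$\int_0^\tau\mathbb E\,\xi^2\,dt\le K\Big(\Phi_0+\int_0^\tau T\,dt\Big)\qquad\text{if }\Lambda_1>0, \tag{10}$$

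$$\int_0^\tau T\,\mathbb EU\,dt\le K\Big(\Phi_0+\int_0^\tau T^2dt\Big)\qquad\text{if }\Lambda_2>0. \tag{11}$$

*Proof.* By $L^1$ approximation, assume that the initial density is smooth and positive. For the regularized process, let $\Phi=\int(U+T\log\nu)\nu\,d\sigma$. Since $\int\nu\log\nu\,d\sigma\ge0$, we have $\Phi\ge0$. Also, $\Phi(0)\le\Phi_0$. Using $\dot T\le0$ and (7),

$$\dot\Phi\le T\int\log\rho\;\partial_t\nu\,d\sigma=-4T^2\sum_Y\int w_Y^\eta(\partial_Y\sqrt\rho)^2d\mu\le-T^2D(\sqrt\rho)^2 .$$

Hence $\int_0^\tau T^2D(\sqrt\rho)^2dt\le\Phi_0$. Take $f=\sqrt\rho$, so that $f^2d\mu=\nu\,d\sigma$. Integrating (8) in time gives (10). Multiplying (9), with $r=2$, by $T$ and integrating gives (11). Both pass to (5) by (R1). ∎

**Theorem 5 (Condition for Global Convergence).** *Suppose that $\Lambda_2>0$, which always holds for $d\ge3$. Let $T$ be a schedule with $\int_0^\infty T^2dt<\infty$. The following statements are equivalent:*

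*(a) $p(t)\to p^*$ almost surely from every collision-free $p(0)\in\mathcal S$;*

*(b) $\int_0^\infty T\,dt=\infty$, or $\mathcal G(p^*)$ is infinitesimally bearing rigid.*

*Proof.* Let $p(0)\sim\sigma$. This suffices for proving (a), by (R2), and also for refuting it. There are three cases.

*(i) $\int T=\infty$.* By (11), $\int_0^\infty TU\,dt<\infty$ almost surely. Fix $0<u\le u_0/2$. Divide $[0,\infty)$ at times $t_j$ such that $\int_{t_j}^{t_{j+1}}T=\theta$, where $\theta=u/(4C_0)$. Almost surely, every sufficiently late interval $[t_j,t_{j+1}]$ contains a time with $U\le u$.

Since $\theta\sum_jT(t_{j+1})\le\int T^2<\infty$, the series $\sum_je^{-u/(4T(t_j))}$ converges. Apply Lemma 3 on $[t_j,t_{j+2})$, and then the Borel–Cantelli lemma. Almost surely, $U<2u$ on $[t_{j+1},t_{j+2})$ for all large $j$. As $u$ is arbitrary, $U(t)\to0$.

*(ii) $\int T<\infty$ and the target is infinitesimally bearing rigid.* By (10), $\int_0^\infty\xi^2dt<\infty$ almost surely. In particular, $p^*$ or $-p^*$ is a limit point of $p(t)$.

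Let $\chi$ be smooth, supported in a small ball about one of these points, and equal to one near its center. On the support of $\nabla\chi$, the coefficients of $\mathcal L$ are bounded and $\xi$ is bounded away from zero. The drift and the quadratic variation rate of $\chi(p(t))$ are therefore bounded by $C\xi^2$. Thus $\chi(p(t))$ converges almost surely. Shrinking the balls shows that $p(t)$ converges to $p^*$ or to $-p^*$.

To exclude $-p^*$, fix $\eta=\ell/2$ and put $V=\sum_Yw_Y^\eta\partial_Ya_Y$. Then $V(-p^*)=-\sum_Yw_Y^\eta\|Yp^*\|^2<0$. Choose $c>0$ and a closed ball $\mathcal B$ about $-p^*$ on which $V\le-2c$ and all edges are longer than $\eta$. Choose a smooth $\omega\ge0$ that vanishes on $\mathcal B$ and satisfies $\omega\ge V+c$ everywhere.

Start the regularized process from $\sigma$ at an integer time $j$, and kill it at rate $\omega$. Its density solves

$$\partial_t\nu=\sum_Yw_Y^\eta(T\partial_Y^2\nu+a_Y\partial_Y\nu)+(V-\omega)\nu .$$

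The maximum principle gives $\nu\le e^{-c(t-j)}$. Paths that stay in $\mathcal B$ are affected by neither the killing nor the regularization. The probability of staying in $\mathcal B$ for all $t\ge j$ is therefore zero. Since $p(j)$ has a density, the same holds for (5), for every $j$. Hence $p(t)\to p^*$.

*(iii) $\int T<\infty$ and the target is not infinitesimally bearing rigid.* Take a small nonzero $x\in\mathcal T_{p^*}$ with $R(p^*)x=0$. Then $q=(p^*+x)/\|p^*+x\|$ has the same bearings as $p^*$, and $u=\frac18\|q-p^*\|^2$ lies in $(0,u_0/4]$. Choose $t_1$ with $C_0\int_{t_1}^\infty T\le u/2$.

By Theorem 2, $U_q(t_1)\le u$ with positive probability. Given this event, Lemma 3 shows that $U_q<2u$ for all later times with positive probability. Convergence to $p^*$ would require $U_q\to4u$. Thus (a) fails. ∎

In particular, for a non-rigid target in dimension $d\ge3$, the schedule $c(t+t_0)^{-\alpha}$ with $\alpha>0$ gives global convergence exactly when $\alpha\le1$.

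The constants in these estimates are polynomial in the size of the problem.

**Corollary 2 (Polynomial Time).** *Let $d\ge3$, and let $p(0)$ have a density at most $M$ with respect to $\sigma$. There is a constant $K\le(dn/\ell)^{c_1}$, with $c_1$ absolute, such that for every $\varepsilon>0$ the constant schedule $T=\varepsilon/(4K)$ gives*

$$\frac1\tau\int_0^\tau\mathbb E\|p(t)-p^*\|^2dt\le\varepsilon\qquad\text{for all }\ \tau\ge\frac{32K^2}{\varepsilon^2}+\frac{4K\log M}{\varepsilon}.$$

*Proof.* Theorem 1(a) and Lemma 2 give the bound on $K$. By (11), the left side is at most $2KT+2K(2/T+\log M)/\tau$. ∎

## IV. Formation Control without a Global Reference Frame

We now adopt the model of [1, Sec. IV], with $d=3$. Agent $i$ has an orientation $Q_i\in SO(3)$ and moves according to $\dot p_i=Q_iv_i^b$. It measures the body-frame bearings $g_{ij}^b=Q_i^\top g_{ij}$ and the relative orientations $Q_i^\top Q_j$ for $j\in\mathcal N_i$.

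**Assumption 2.** There is $Q_0\in SO(3)$ such that every $Q_0^\top Q_i(0)$ is a rotation by an angle less than $\pi/2$.

We keep the orientation law used in [1]. Each edge signal is interpreted in the frame of the endpoint with the smaller label, which both endpoints can do:

$$\begin{aligned}\dot Q_i&=Q_i\sum_{j\in\mathcal N_i}(Q_i^\top Q_j-Q_j^\top Q_i),\\ v_i^b\,dt&=-\sum_{j\in\mathcal N_i}P_{g_{ij}^b}\,Q_i^\top Q_{\min(i,j)}\Big(g_{ij}^*\,dt+\sqrt{2T(t)/\ell_{ij}}\circ dW_{ij}\Big).\end{aligned} \tag{12}$$

**Theorem 6 (Convergence without a Global Frame).** *Under Assumptions 1 and 2, let $T(t)=c(t+t_0)^{-\alpha}$ with $c,t_0>0$ and $0<\alpha<1$. The orientations converge to a common $Q^*$. From every collision-free $p(0)\in\mathcal S$, the solution of (12) almost surely has no collision and satisfies*

$$\|p(t)-(I_n\otimes Q^*)p^*\|=O\big(\sqrt{t^{-\alpha}\log t}\big).$$

*Proof.* The orientations evolve deterministically. Under the two assumptions, $Q_i^\top Q_j\to I_3$ for all $i,j$ [20, Thm. 1]. The relative orientations $Q_1^\top Q_i$ form an autonomous system. Its linearization at synchronization is $-2H^\top H\otimes I_3$ modulo consensus, which is Hurwitz. The relative orientations therefore converge exponentially. Hence $\dot Q_i$ decays exponentially, and $Q_i\to Q^*$ exponentially. Choose the global frame so that $Q^*=I_3$.

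For edge $k$ with endpoints $i,j$, put $O_k=Q_{\min(i,j)}$. In the global frame, the positions obey (5) with $W_k$ replaced by

$$\tilde W_k(t)=\int_0^tO_k\,dW_k+\int_0^t\sqrt{\ell_k/2T}\,(O_k-I_3)g_k^*\,dt' .$$

The first terms are independent standard Brownian motions. The second terms are deterministic, and their derivatives are square-integrable on $[0,\infty)$. By the Cameron–Martin theorem, the law of $\tilde W$ on the whole half-line is equivalent to Wiener measure. The almost sure conclusions of Theorem 4 therefore carry over. ∎

## V. Examples

*Trees.* On a tree, every choice of bearings and positive edge lengths is realizable. Suppose that the noise on edge $k$ has variance $\gamma_k(1+t)^{-1/3}$, with arbitrary $\gamma_k>0$. This is law (5) for the target whose edge lengths are proportional to $1/\gamma_k$. By Theorem 4, the formation converges almost surely to that shape. In particular, equal noise on all edges makes the edges equally long, although no agent measures or estimates a length.

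*Rectangles.* Consider a rectangle whose graph is the four-cycle, the first example in [1]. Its bearings say nothing about its aspect ratio, and every rectangle with these bearings is an equilibrium of (1). Under (5) with $0<\alpha<1/2$, giving the horizontal edges half the noise variance of the vertical edges selects the aspect ratio $2:1$.

In the plane, a horizontal stretch has $u_k=0$ and makes (3) vanish, so the rigidity index of the rectangle is three. In $\mathbb R^3$, its index is two. Thus the index can depend on the ambient dimension, whereas infinitesimal bearing rigidity does not [1, Thm. 7].

## VI. Conclusions and Future Works

With shared noise matched to the desired edge lengths, the projection law has an explicit steady state and almost surely avoids collisions. Under suitable cooling, it reaches any collision-free target shape from every collision-free initial formation, on every connected undirected graph. For $d\ge3$ and square-integrable schedules, infinitesimal bearing rigidity decides only whether a finite total amount of noise is enough.

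Three questions remain open. We have not determined the exact cooling threshold for planar targets of index three. The analysis uses the same noise at both ends of an edge, and independent noises would destroy the invariance of the centroid and the scale. Finally, Remark 1 covers ordinary finite-speed inputs only on bounded time intervals, and it would be useful to obtain the infinite-horizon results with bounded speeds.

## Appendix

### Proof of Lemma 2

For $T>1$, both inequalities hold with $K=2$, so let $T\le1$. In this appendix, integrals are taken with respect to $\mu$, and the norm of a function is its $L^2(\mu)$ norm. Write $D=D(f)$. The letter $C$ denotes constants bounded by a fixed power of $dn$.

For $Y_1,Y_2,Y_3\in\mathcal Y_1$, abbreviate $\partial_i=\partial_{Y_i}$ and $a_i=a_{Y_i}$. Each $Y_i$ has spectral norm $2$. Hence the functions $a_Z$ below, and their derivatives of order at most two along $\mathcal Y_1$, are bounded by absolute constants.

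Integration by parts gives, for $Z\in\mathfrak g$ and smooth $F$,

$$\int a_ZF=T\int\partial_ZF. \tag{13}$$

*Step 1: pair rotations.* Applying (13) to $a_1F^2$ gives

$$\|a_1F\|^2=T\int(\partial_1a_1)F^2+2T\int a_1F\,\partial_1F. \tag{14}$$

Since $|\partial_1a_1|\le4$, the right side is at most $4T\|F\|^2+2T\|a_1F\|D(F)$. Therefore

$$\|a_1F\|\le2\sqrt T\,\|F\|+2T\,D(F). \tag{15}$$

If $\psi$ and $\partial_1\psi$ are bounded by absolute constants, (13) also gives

$$\Big|\int a_1\psi f^2\Big|=T\Big|\int\partial_1(\psi f^2)\Big|\le CT(\|f\|^2+D^2). \tag{16}$$

*Step 2: brackets of length two.* Let $Z\in\mathcal Y_2$ and $F=a_Zf^2$. The operator $\partial_Z$ is a difference of two products $\partial_1\partial_2$. By (13), $\|a_Zf\|^2$ is a difference of two terms of the form

$$T\int\partial_1\partial_2F=\int a_1\partial_2F=2\int a_1a_Zf\,\partial_2f+\int a_1(\partial_2a_Z)f^2 .$$

Apply (15) to the function $a_Zf$ in the first integral, using $D(a_Zf)\le C(\|f\|+D)$. Apply (16) to the second integral. This gives

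$$\|a_Zf\|^2\le C\sqrt T\,\|a_Zf\|\,D+CT(\|f\|^2+D^2),$$

and hence

$$\|a_Zf\|^2\le CT(\|f\|^2+D^2). \tag{17}$$

*Step 3: brackets of length three.* Let $Z\in\mathcal Y_3$ and $F=a_Zf^2$. Now $\|a_Zf\|^2$ is a signed sum of four terms $T\int\partial_1\partial_2\partial_3F=\int a_1\partial_2\partial_3F$.

Put $\psi=\partial_3a_Z$ and $v=a_1a_2/T-\partial_2a_1$. By (13), $\int a_1\partial_2G=\int vG$ for every smooth $G$. Since $\partial_3F=2a_Zf\partial_3f+\psi f^2$, we obtain

$$\int a_1\partial_2\partial_3F=2\int va_Zf\,\partial_3f+2\int a_1\psi f\,\partial_2f+\int a_1(\partial_2\psi)f^2. \tag{18}$$

Let $E=\|a_Zf\|+\sqrt T\|f\|+D$. By (15) and the product rule,

$$\|a_if\|\le CE,\qquad\|a_2a_Zf\|\le C\sqrt T\,E,\qquad D(a_2a_Zf)\le C(\|a_Zf\|+\|a_2f\|+D)\le CE .$$

A further application of (15) gives $\|a_1a_2a_Zf\|\le CTE$, so that $\|va_Zf\|\le CE$. Together with (16), these estimates bound (18) in absolute value by $CED+CT(\|f\|^2+D^2)$. Young's inequality now yields

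$$\|a_Zf\|^2\le C(T\|f\|^2+D^2). \tag{19}$$

*Step 4: summation.* Since $B_rp^*=0$, Definition 1 gives, at every point of $\mathcal S$,

$$\sum_{j\le r}\sum_{Z\in\mathcal Y_j}a_Z^2=p^\top B_rp\ge\Lambda_r\xi^2 .$$

Summing (15), (17), and (19) over the lengths $j\le r$, and using $T\le1$, we obtain

$$\|\xi f\|^2\le\frac C{\Lambda_r}\big(T\|f\|^2+T^{3-r}D^2\big). \tag{20}$$

For $r=1$, this is (8).

*Step 5: the point reflection.* The function $\xi$ also vanishes at $-p^*$, so (9) requires one more estimate. By (2), some $Y_1\in\mathcal Y_1$ satisfies $4\ell^2/d\le\gamma\le4$, where $\gamma=\|Y_1p^*\|^2$. For this choice,

$$\partial_1a_1=(Y_1p^*)^\top Y_1p\le\gamma(1-U)+4\xi .$$

Completing the square in (14) gives $-\int(\partial_1a_1)F^2\le TD(F)^2$. Take $F=Uf$, and use $(U-1)U^2=U^2-U\xi^2$ and $U\le2$. Then

$$\gamma\|Uf\|^2\le2\gamma\|\xi f\|^2+8\|\xi f\|\,\|Uf\|+TD(Uf)^2 .$$

Since $D(Uf)\le C(\|f\|+D)$, Young's inequality gives

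$$\|Uf\|^2\le C\gamma^{-2}\big(\|\xi f\|^2+T\|f\|^2+TD^2\big).$$

Finally, $2U=U^2+\xi^2$, and $T\le T^{3-r}$ for $r\in\{2,3\}$. Combining the last display with (20) proves (9), with $K$ of the stated size. ∎
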